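\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{eg}{Example}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\half}{\tfrac12}

\title{Efficient Voting without Coalitions:\\ Sincere Promises and Concessions on an Open Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a committee whose members, one at a time and without anyone's consent, make irrevocable transfer promises contingent on the outcome of a vote. The vote is held once everyone passes. Information is complete, utility is transferable, strategies are pure, money has a smallest unit, and the voting rule is any deterministic rule that respects unanimity. With two alternatives, suppose that a member may pay only for the outcome she prefers, and less than it is worth to her. Then every subgame perfect equilibrium adopts a reform whose surplus exceeds one unit per member. With any finite number of alternatives, suppose that members are called in a fixed order and may make arbitrary promises, but only a bounded number that fail to narrow their disagreement. Then Markov perfect equilibria exist, and all of them select the utilitarian optimum if it leads every other alternative by more than one unit per member. Efficiency can fail when promises are neither restricted nor rationed, and when the open floor is replaced by a deadline, however distant.

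\medskip
\noindent\textbf{Keywords:} vote trading, outcome-contingent promises, Coase theorem, subgame perfection, agenda control\\
\textbf{JEL Codes:} C72, D62, D71, D72
\end{abstract}

\section{Introduction}

A ballot records which alternative a voter prefers, but not by how much. \citet{BT} argued that voters who are free to make deals will repair this defect themselves. Skeptics answer that a deal between two voters harms the others \citep{RB}, and that each beneficiary of a good decision would like someone else to pay for it. Whether decentralized dealing leads a committee to the efficient decision remains the central question of the vote trading literature \citep{CM}.

\citet{LZ} give a positive answer for one form of dealing: promises that are paid only if a given outcome wins, and that the promiser cannot take back on her own. They show that a committee voting on a reform under a quota rule has promise profiles that no coalition can block, and that all such profiles are efficient. Efficiency there comes from the ability of the whole committee to deviate together. When members choose their promises individually and simultaneously, a pure Nash equilibrium may not exist. Lazrak and Zhang also discuss sequences of myopic blocking coalitions, and leave a strategic model of sequential promises for future work.

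In this paper, we show that coalitions are not needed. Forward-looking members take the floor one at a time. Each may add a promise or pass, and the vote is held when all of them have passed. No promise requires acceptance, and none can be made conditional on another. Throughout, information is complete, utility is transferable, speaking is costless, strategies are pure, and money has a smallest unit, which we call a cent. The voting rule is deterministic and selects an alternative whenever all $I$ members rank it strictly first. It is otherwise arbitrary.

Our first main result concerns a vote between a reform and the status quo. Call a promise \emph{sincere} if it is contingent on the outcome that the promiser prefers, both before and after making it. When promises must be sincere, \emph{every} subgame perfect equilibrium adopts a reform whose surplus exceeds $I-1$ cents (Proposition~\ref{p:two}). The bound is sharp. The reason is that a promise to the other side uses up part of the promiser's stake in the decision, and no sincere promise can rebuild the conflict that it removes. A supporter who is about to lose can always reopen the debate with one cent, and sincerity ensures that she gains if the reform then passes.

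With three or more alternatives this argument breaks down, because a member who reopens the debate may have to pay to fend off something worse. Our second main result uses a different idea. Call a promise a \emph{concession} if it lowers the sum of the members' best payoffs (with a convention for ties). Let members be called in a fixed order, and let each make any number of concessions and a bounded number of arbitrary other promises. Then Markov perfect equilibria exist, and \emph{all} of them select the utilitarian optimum whenever it leads the other alternatives by more than $I$ cents (Proposition~\ref{p:many}). Under these conditions, majority cycles, the agenda and the distribution of voting power have no effect on the decision. The key step is to find a concession that \emph{any} member can finance for one cent, with the same effect on everybody's preferences. If continuing the debate raises total surplus by more than $I$ cents, then somebody gains more than a cent, and that member pays.

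Two negative results show that the procedure matters. Under a fixed deadline, a reform worth about twice its cost can fail in equilibrium, even with sincere promises and however many rounds are allowed (Proposition~\ref{p:deadline}). With unlimited arbitrary promises and a ruinous endless debate, the outcome of voting without promises is always an equilibrium outcome (Proposition~\ref{p:free}).

\medskip
\noindent{\bf Related literature.} Our results relate to three lines of work.

The first studies side payments offered before a game. \citet{JW} show that simultaneous unilateral offers can fail to produce efficiency, and \citet{EP} that efficient equilibria can be recovered when offers must be accepted. \citet{GOC} use many rounds of capped commitments that continue only by unanimous consent. They attain efficient improvements on a non-degenerate equilibrium in \emph{some} subgame perfect equilibrium. \citet{Kav} studies strong equilibria with many alternatives, and proves existence and efficiency under the consensus rule. Our results concern all equilibria of the stated class, and require neither consent nor joint deviations. We take the form of the game, in which players make binding offers in turn until all pass, from \citet{GT}, whose efficiency results are for two players who can make conditional offers.

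The second line obtains efficiency in all equilibria, or all Markov equilibria, from other instruments. \citet{GJ} and \citet{Ok} use renegotiable contracts among several parties. \citet{PR} and \citet{DS} use sequential transfers to a single player who then acts, and \citet{EN} use balanced price vectors that bind the next mover. In our model the decision is collective, and a member can bind only herself.

The third line studies dynamic vote buying and vote trading \citep{GS,DJW,CP}. The closest paper is \citet{DJW}, in which two parties alternate offers to voters in a smallest money unit, and the inefficient party may win. Its working-paper version also lets voters fund the parties, which can restore efficiency. Here there are no parties, and every voter can both buy and be bought. Our induction on the remaining disagreement resembles arguments for sequential contributions to a public good \citep{AP}. The idea that talks go on only while someone concedes comes from monotonic concession protocols \citep{Zeu,End}.

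The paper is organized as follows. Section~\ref{s:model} presents the model and Section~\ref{s:def} the games and equilibria. Section~\ref{s:disc} discusses the assumptions and states the negative results. Sections~\ref{s:two} and~\ref{s:many} state the main results, and Section~\ref{s:con} concludes. All proofs are in the appendix.

\section{The model}\label{s:model}

A committee $\{1,\dots,I\}$, with $I\ge2$, chooses from a finite set $\cO$ of alternatives. Member $i$ derives utility $u_i(a)\in\mathbb R$ from $a$, and total surplus is $W(a):=\sum_i u_i(a)$. Utilities are common knowledge and are measured in cents. They need not be integers.

\medskip
\noindent{\it Stage 1: Promises.} A \emph{table} $x=(x_i(a))$ lists each member's payoff at each alternative, including the promises made so far. The initial table is $u$. A \emph{promise} by member $i$ is a family of non-negative integers $t_j(a)$, for $j\ne i$ and $a\in\cO$, not all zero. It changes $x$ to the table $x'$ given by
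\[
x'_j(a)=x_j(a)+t_j(a)\quad (j\neq i),\qquad x'_i(a)=x_i(a)-\sum_{j\ne i}t_j(a).
\]
Promises are public and binding, and cannot be refused or withdrawn. A member who makes no promise at her turn \emph{passes}. Every table that can arise is \emph{feasible}: the entries of $x-u$ are integers, and $\sum_i x_i(a)=W(a)$ for every $a$. Two tables are \emph{equivalent} if $x'_i(a)-x_i(a)$ is independent of $a$ for each $i$, so that they describe the same preferences.

\medskip
\noindent{\it Stage 2: The vote.} If the vote is held at table $x$, the committee selects $O(x)\in\cO$ and member $i$ receives $x_i(O(x))$. A \emph{voting rule} is any map $O$ such that
\begin{enumerate}
\item[(V1)] $O(x)=O(x')$ whenever $x$ and $x'$ are equivalent;
\item[(V2)] $O(x)=a$ whenever $a$ is the unique best alternative of every member at $x$.
\end{enumerate}
With fixed tie-breaking, this covers truthful voting under quota rules, weighted voting, plurality and the Borda count. It allows vetoes and members without a vote. It also covers strategic voting on a binary agenda. More generally, $O(x)$ can be the backward induction outcome of any finite game of perfect information, without chance moves, whose set of outcomes is $\cO$.

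\section{Definitions of the games and equilibria}\label{s:def}

\noindent{\it Concessions.} Member $i$'s \emph{claim} is her best payoff, $M_i(x):=\max_a x_i(a)$. Let $N_i(x)$ be the number of alternatives at which it is attained. We measure disagreement by the pair
\[
\tau(x):=\Big(\sum_i M_i(x),\ \sum_i N_i(x)\Big),
\]
ordered lexicographically. The second coordinate serves only to handle ties. A promise is a \emph{concession} if it strictly lowers $\tau$. For example, a member concedes if she pays something at each of her best alternatives without raising anyone else's claim.

On feasible tables, $\sum_iM_i(x)$ is at least $\max_aW(a)$ and lies in a finite union of translates of $\mathbb Z$. Hence $\tau$ has no infinite decreasing sequence, and we may argue by induction on it.

\medskip
\noindent{\it The sincere game.} Let $\cO=\{R,S\}$, a reform and the status quo. Member $i$'s \emph{stake} is $d_i:=x_i(R)-x_i(S)$. She is a \emph{supporter} if $d_i>0$ and an \emph{opponent} if $d_i<0$. A promise is \emph{sincere} if it pays at only one outcome, and the promiser strictly prefers that outcome after making it (and therefore also before). It is \emph{across the aisle} if some recipient did not strictly prefer that outcome beforehand.

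In the sincere game, members speak in the rotation $1,\dots,I,1,\dots$. Each makes a sincere promise or passes, and the vote is held after $I$ consecutive passes. An endless debate leaves the status quo in place and may carry further costs. Formally, if $x^n$ is the table after $n$ turns, it pays member $i$ at most $\limsup_n x^n_i(S)$.

\medskip
\noindent{\it The concession game.} Let $\cO$ be any finite set and fix an integer $K\ge0$. Members are called in the order $1,\dots,I$. As soon as one of them makes a promise, a new roll call starts with member~$1$. If all pass, the vote is held. A member may make any number of concessions, and has an \emph{allowance} of $K$ other promises, whose form and size are unrestricted.

\medskip
\noindent{\it Equilibria.} An \emph{equilibrium} is a subgame perfect equilibrium in pure strategies. In the concession game, two subgames differ only by additive constants in the payoffs if they have equivalent tables, the same remaining allowances and the same member to move. Following \citet{MT}, an equilibrium is \emph{Markov perfect} if it prescribes the same move at the start of any two such subgames.

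\section{Discussion of the model's assumptions}\label{s:disc}

\noindent{\it The open floor.} In both games, the vote waits until every member has declined to speak. A long but fixed debate is no substitute.

\begin{prop}\label{p:deadline}[\textbf{No deadline is long enough}]
Let $I=3$, and let the reform be adopted if and only if members $1$ and $2$ both support it. Fix integers $w\ge3$ and $b\ge2w$, and let
\[
u(S)=0,\qquad u(R)=\big(\half,\ b-\half,\ w-b-\half\big),
\]
so that the reform creates a surplus of $w-\half$. Suppose that the members make sincere promises or pass, in the order $1,2,3$, for exactly $T$ rounds before the vote. For every $T\ge1$, this game has an equilibrium in which the reform is defeated.
\end{prop}

When $b=2w$, the supporters gain almost twice what the opponent loses, and $w$ can be arbitrarily large. Member~$2$ could pay for the reform, but does better by making herself the cheapest vote and selling it to member~$3$, who speaks last. The reform is still worth buying after that sale, but nobody has a turn left. On an open floor, the same committee adopts the reform in every equilibrium, by Proposition~\ref{p:two}.

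\medskip
\noindent{\it The limits on promises.} Sincerity is the counterpart of the no-overbidding assumption in auctions. It is a strict version of the individual rationality property that \citet[Proposition~4]{LZ} derive for their minimal equilibria. It excludes, for instance, an opponent who attaches a large payment to the reform only to harden her own opposition. The concession game permits such moves but rations them. Some limit is needed.

\begin{prop}\label{p:free}[\textbf{Unlimited promises}]
Take any $\cO$, $u$ and voting rule. Suppose that members speak in rotation and may make arbitrary promises, that the vote follows $I$ consecutive passes, and that an endless debate pays $-\infty$ to everyone. Then there is an equilibrium in which no promise is made and $O(u)$ is selected.
\end{prop}

Both limits are stated in terms of the members' preferences. They should therefore be read as norms of a committee whose members know one another, and not as a mechanism that an uninformed designer could run.

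\section{Efficiency with two alternatives}\label{s:two}

Sincere promises have two monotonicity properties.

\begin{lem}\label{l:sincere}
In the sincere game:
\begin{enumerate}
\item[(i)] If $i$ is a supporter at table $x$, then $x'_i(R)>x_i(S)$ at every later table $x'$.
\item[(ii)] A promise across the aisle is a concession. Any other sincere promise leaves $\tau$ and the sign of every stake unchanged.
\end{enumerate}
\end{lem}

\begin{prop}\label{p:two}[\textbf{Efficiency of every equilibrium}]
Consider the sincere game under any voting rule.
\begin{enumerate}
\item[(i)] If $W(R)-W(S)>I-1$, then in every equilibrium the vote is held after finitely many turns and the reform is adopted.
\item[(ii)] If an endless debate pays each member $i$ a fixed amount below $\min\{u_i(R),u_i(S)\}$, then an equilibrium exists.
\end{enumerate}
\end{prop}

Strategies may depend on the whole history, so no scheme of rewards and punishments can sustain the inefficient decision. Under the convention in (ii), the roles of $R$ and $S$ are symmetric. A reform that destroys more than $I-1$ cents is then defeated in every equilibrium, however large the majority that initially favors it.

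The bound $I-1$ cannot be lowered. Let the reform require unanimity, with $u(S)=0$ and $u(R)=(-\eta,1,\dots,1)$ for some $\eta\in(0,1)$. No sincere promise is available, and a surplus of $I-1-\eta$ is lost.

\begin{eg}
Three members vote by majority, and their stakes in dollars are $(-3,2,2)$. \citet[Proposition~1]{LZ} show that the simultaneous promise game of this committee, with divisible money, has no pure Nash equilibrium. The surplus is $100$ cents and $I-1=2$. Under the convention in (ii), the sincere game therefore has an equilibrium, and all its equilibria adopt the reform.
\end{eg}

\section{Efficiency with many alternatives}\label{s:many}

We now consider the concession game. Suppose that some alternative $a^*$ satisfies
\begin{equation}\label{e:gap}
W(a^*)-W(a)>I\qquad\text{for all } a\ne a^*.
\end{equation}
If the utilitarian optimum is unique, this holds as soon as the money unit is small enough.

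The argument rests on a consolation prize: one cent that goes, whatever the decision $a$, to a member $j(a)$ for whom $a$ is not the unique best alternative.

\begin{lem}\label{l:prize}
Assume \eqref{e:gap}, and let $x$ be a feasible table with $O(x)\ne a^*$. One can choose a member $j(a)$ for each $a\in\cO$ so that $a^*$ is not the unique best alternative of $j(a^*)$, and
\begin{equation}\label{e:slack}
x_{j(a)}(a)+1<M_{j(a)}(x)\qquad\text{for all } a\neq a^*.
\end{equation}
For any such choice and any member $i$, suppose that $i$ promises one cent to $j(a)$ at each $a$ with $j(a)\ne i$. This promise is a concession, and it leads to the table $x^{(i)}$ given by
\begin{equation}\label{e:prize}
x^{(i)}_k(a)=x_k(a)+\mathbf 1_{\{k=j(a)\}}-\mathbf 1_{\{k=i\}}.
\end{equation}
In particular, the tables $x^{(1)},\dots,x^{(I)}$ are equivalent.
\end{lem}

\begin{prop}\label{p:many}[\textbf{Efficiency under every voting rule}]
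Consider the concession game with any finite $\cO$, any voting rule and any allowance $K$.
\begin{enumerate}
\item[(i)] Every play is finite, and a Markov perfect equilibrium exists.
\item[(ii)] Under \eqref{e:gap}, every Markov perfect equilibrium selects $a^*$.
\item[(iii)] Assume \eqref{e:gap}. Suppose also that, for some $b\ne a^*$, we have $O(x)\in\{a^*,b\}$ at all feasible tables and $u_i(a^*)-u_i(b)\notin\mathbb Z$ for all $i$. Then every equilibrium selects $a^*$.
\end{enumerate}
\end{prop}

Part (ii) uses the Markov property only to ensure that play after a consolation prize does not depend on who financed it. The property holds automatically if each member resolves her indifferences by a fixed ranking of her moves.

The condition on $O$ in part (iii) holds whenever there are two alternatives. It also holds, with any number of alternatives, for the consensus rule, which selects a default $b$ unless all members have the same unique best alternative. Indeed, that common alternative can only be $a^*$.

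\begin{eg}
Three members have the following utilities, in dollars, for alternatives $(a,b,c)$:
\[
u_1=(9,2,0),\qquad u_2=(0,3,2),\qquad u_3=(1,0,3).
\]
Majorities prefer $a$ to $b$, $b$ to $c$, and $c$ to $a$. Consider strategic voting on an agenda in which two alternatives meet first and the winner meets the third. Without promises, the outcome is the alternative that beats the one introduced last, so the agenda setter can obtain any decision. Since $W=(10,5,5)$, every Markov perfect equilibrium of the concession game selects $a$, under each of these agendas.
\end{eg}

The hypotheses of Propositions~\ref{p:two}(i) and~\ref{p:many}(ii) depend on $u$ only through $W$. Their conclusions therefore survive any earlier round of promises or contracts that the members may have made before the floor opens.

\section{Conclusion}\label{s:con}

Under complete information and with a small money unit, individual outcome-contingent promises can lead a committee to the efficient decision under any voting rule that respects unanimity. It is enough that the vote waits until nobody wants to speak, and that members cannot keep rebuilding their disagreement. With two alternatives and sincere promises, this holds in every equilibrium. With many alternatives and rationed non-concessions, it holds in every Markov perfect equilibrium.

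Several questions remain open. We have determined the decision but not the transfers, and we do not claim that the final promises form one of the strong equilibria of \citet{LZ}. We do not know whether the Markov restriction can be dropped for general rules with three or more alternatives. Finally, our arguments do not cover private information or costly delay.

\section{Appendix: Proofs}

\noindent{\bf Proof of Proposition~\ref{p:deadline}:} The game is finite, so it suffices to construct strategies from which no single deviation is profitable. We proceed in four steps.

\medskip
\noindent{\bf Step 1. Positions and values.} All stakes remain in $\mathbb Z+\half$. Define the integers $A:=d_1+\half$ and $B:=d_2+\half$, so that $d_3=w+\half-A-B$. The reform is adopted if and only if $A,B\ge1$ at the vote. Call the position $(A,B)$ \emph{contested} if member $3$ is an opponent, that is, if $A+B\ge w+1$.

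A member's \emph{gain} at a position is her final payoff minus her current $x_i(S)$. The \emph{cost} of a move is the total promised at $S$. Thus the mover's gain before a move is her gain after it minus its cost. From a contested position, the possible moves to $(A',B')$ are as follows:
\[
\begin{array}{lll}
\text{member 1, } A\ge1: & A'\ge1,\ B'\ge B,\ A'+B'\le A+B, & \text{cost } 0;\\
\text{member 1, } A\le0: & A'\le0,\ B'\le B,\ A'+B'\ge A+B, & \text{cost } A'-A;\\
\text{member 3}: & A'\le A,\ B'\le B,\ A'+B'\ge w+1, & \text{cost } A+B-A'-B'.
\end{array}
\]
The moves of member $2$ are those of member $1$ with the coordinates exchanged. At a contested position, set
\[
L:=\min\{A+B,\ B+1\},\qquad B^*:=\min\{\max\{B,1\},w\},\qquad A^*:=\min\{w,\ A+B-B^*\}.
\]
Then $1\le A^*,B^*\le w$. Call the position \emph{blocked} if $L\ge 2w+1$, and define
\[
V(A,B):=\begin{cases}\big(0,\ \lfloor L/2\rfloor,\ -\lfloor L/2\rfloor\big)&\text{if it is blocked},\\[2pt]
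\big(A^*-\half,\ B^*-\half,\ w+\half-A^*-B^*\big)&\text{otherwise.}\end{cases}
\]

\noindent{\bf Step 2. Uncontested positions.} When an uncontested position is first reached, play switches to an equilibrium of the remaining subgame. If all three members are supporters, we choose the equilibrium in which everyone always passes. Otherwise we choose any equilibrium.

At such a position each member can secure a non-negative gain by always passing. This holds for member $3$ because she is a supporter, and for the others because the reform is adopted only if they prefer it. The gains sum to at most $w-\half$, so each is at most $w-\half$.

Only member $1$ or $2$, while a supporter, can move from a contested $(A,B)$ to an uncontested $(A',B')$. We bound the mover's gain.
\begin{itemize}
\item \emph{Member $1$ gains at most $V_1(A,B)$.} Since $B\le B'<w$, the position $(A,B)$ is not blocked. If $B'\ge1$, she gains $A'-\half$, where $A'\le w$ and $A'\le A+B-B'\le A+B-B^*$. If $B'\le0$, then $B^*=1$ and $A^*=w$, so $V_1=w-\half$.
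\item \emph{Member $2$ gains at most $\min\{B,w\}-\half\le V_2(A,B)$, and her move requires $A<w$.} We have $A\le A'<w$. If $A'\ge1$, she gains $B'-\half$, where $B'\le\min\{B,w\}$. If $A'\le0$, then $B\ge w+1$ and the bound equals $w-\half$.
\end{itemize}

\noindent{\bf Step 3. No move by $i$ between contested positions raises $V_i$ by more than its cost.}

\emph{Member $1$ with $A\ge1$.} Here $L=B+1$ cannot fall, so a blocked position stays blocked. Also $B^*$ cannot fall and $A+B$ cannot rise, so $A^*$ cannot rise. Since $A^*-\half>0$, entering the blocked region does not help either.

\emph{Member $1$ with $A\le0$.} Here $L=A+B$ before and after the move, so a blocked position stays blocked. At unblocked positions with $A\le0$, we have $V_1=A+B-w-\half>0$, and $A+B$ rises by at most the cost.

\emph{Member $2$ with $B\ge1$.} Neither $L$ nor $B^*$ can rise. Moreover, $V_2\ge w$ at blocked positions and $V_2<w$ elsewhere. Hence $V_2$ cannot rise.

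\emph{Member $2$ with $B\le0$.} Here $V_2=\half$ before and after the move.

\emph{Member $3$.} Split her move into unit decreases of $A$ or $B$. All intermediate positions are contested. Her value is $-\lfloor L/2\rfloor$ at blocked positions and $\half-\min\{B^*,A+B-w\}$ elsewhere. Within either region, a unit decrease raises it by at most one. A unit decrease that changes region takes $L$ from $2w+1$ to $2w$. The new position then has $B\ge2w-1$ and $A+B\ge2w$, so $V_3$ goes from $-w$ to $\half-w$.

\medskip
\noindent{\bf Step 4. Strategies at contested positions.} We begin with the last round.

\emph{Member $3$.} If $A,B\ge1$, defeating the reform costs her at least $\min\{A,B\}$. A promise of this size is sincere exactly when $\max\{A,B\}\ge w+1$. In that case she makes it, paying member $2$ if $B\le A$ and member $1$ otherwise. By sincerity, she prefers this to the reform. In all other cases she cannot change the outcome, and she passes.

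\emph{Member $2$.} If $B\le0$, the reform fails whatever she does, and she passes. If $B\ge1$, she behaves as follows.
\begin{enumerate}
\item[(a)] If $A\le w$ and $A+B\le2w$, she moves to $(A+B-q,\,q)$, where $q:=\min\{B,w\}$. Both coordinates lie in $[1,w]$, so they equal $(A^*,B^*)$ and the reform is adopted. The gains are $V(A,B)$, and hers is $q-\half$.
\item[(b)] Otherwise she moves to $(A+B-p,\,p)$, where $p:=\min\{B,\lfloor (A+B)/2\rfloor\}\ge1$. The first coordinate is $\max\{A,\lceil (A+B)/2\rceil\}$, which is at least $p$ and at least $w+1$. Member $3$ then pays her $p$, the reform fails, and the gains are $(0,p,-p)$.
\end{enumerate}
To check optimality, use the same definitions of $p$ and $q$ in both cases. Any move that leads to the reform or to an uncontested position requires $A\le w$ and gives her at most $q-\half$, by Step~2 and the behavior of member $3$. Any other move gives her either $0$, or $B'$ with $B'\le A'$ and $A'\ge w+1$. It thus gives her at most $\min\{p,\ A+B-w-1\}$. In case (a), $A+B-w-1\le q-1$. In case (b), either $A>w$, or else $A+B\ge2w+1$ and $B\ge w+1$, so that $p\ge w\ge q$. Her prescribed move is therefore optimal.

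\emph{Member $1$.} She behaves as follows.
\begin{itemize}
\item If $A\le0$, she passes. Then $B\ge w+1$ and $L=A+B$. Case (a) follows if the position is not blocked, and case (b) with $p=\lfloor L/2\rfloor$ if it is.
\item If $A\ge1$ and $B\ge2w$, she moves to $(1,B)$. Case (b) follows, with $p=\lfloor L/2\rfloor$.
\item If $A\ge1$ and $B<2w$, she moves to $B'=\max\{B,1\}$ and $A'=A^*+B^*-B'$. Here $A'+B'=\min\{w+B^*,A+B\}$ lies in $[w+1,2w]$, and $1\le A'\le w$. The move is thus available, and case (a) follows, ending at $(A^*,B^*)$.
\end{itemize}
In each case the gains are $V(A,B)$, and the reform fails exactly when $(A,B)$ is blocked. If she moves instead to any contested $(A',B')$, her gain there is either $0$ or, in case (a), $V_1(A',B')$. It is thus at most $V_1(A',B')$. By Steps~2 and~3, she has no profitable deviation.

Before the last round, all members pass at contested positions. The continuation gains there are then $V$, and Steps~2 and~3 again exclude profitable deviations. The initial position $(1,b)$ is blocked, so the reform is defeated. \qed

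\bigskip
\noindent{\bf Proof of Proposition~\ref{p:free}:} At each history, members follow a current finite plan. The initial plan is that everyone passes. Suppose that member $i$ departs from the current plan, that the table is then $y$, and that the game has not ended. With indices taken modulo $I$, the new plan is the following. Member $i+1$ promises $i$ one cent at every alternative, and the next $I-2$ members pass. Member $i$ then promises $P$ cents to $i+1$ at every alternative, after which everyone passes.

By (V1), this plan selects $O(y)$. Choose the integer $P\ge1$ so large that it gives $i$ no more than the abandoned plan. Then no departure that leaves the game running is profitable.

A departure that ends the game must be a pass in place of a planned promise. It cannot occur at the promise of $P$, which is preceded by only $I-2$ consecutive passes. If it occurs at the promise of one cent, member $i+1$ forgoes $P-1\ge0$. Hence no single departure, and by induction no finite number of departures, is profitable. Infinitely many departures yield $-\infty$. \qed

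\bigskip
\noindent{\bf Proof of Lemma~\ref{l:sincere}:} (i) No sincere promise lowers any member's worse payoff, so $x'_i(S)\ge x_i(S)$ at every later table. Member $i$'s payoff at $R$ initially exceeds $x_i(S)$. It falls only when she herself makes a promise at $R$, and sincerity then gives $x'_i(R)>x'_i(S)\ge x_i(S)$.

(ii) Let the promise pay at outcome $a$. The promiser's claim falls by the total promised. Each recipient's claim rises by at most the amount she receives, with equality exactly when she weakly preferred $a$. If some recipient strictly preferred the other outcome, the sum of claims falls. Otherwise the sum of claims is unchanged, and $\sum_jN_j$ falls by the number of recipients who were indifferent. If all recipients strictly preferred $a$, no stake changes sign. \qed

\bigskip
\noindent{\bf Proof of Proposition~\ref{p:two}:} (i) Fix an equilibrium. Call a history \emph{fresh} if it is the initial history or ends with a promise. We show by induction on $\tau$ that equilibrium play from every fresh history ends with a vote for $R$. Let $h$ be fresh, with table $x$, and assume the claim for all fresh histories with smaller $\tau$.

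\medskip
\noindent{\bf Case 1.} All members are supporters at $x$. Then all later promises pay at $R$, everyone remains a supporter, and the payoffs at $S$ never change. By (V2), a finite play selects $R$ and gives each $i$ more than $x_i(S)$. An endless play gives her at most $x_i(S)$.

We show that equilibrium play is finite from every history extending $h$, by downward induction on the number $q\le I-1$ of consecutive passes with which that history ends. If the mover passes, she either triggers the vote or reaches a history ending with $q+1$ passes. In both cases the play is finite. Her equilibrium move is at least as good for her, so it also leads to a finite play.

\medskip
\noindent{\bf Case 2.} Some member $j$ is not a supporter at $x$. If equilibrium play from $h$ contains a promise across the aisle, then by Lemma~\ref{l:sincere}(ii) it reaches a fresh history with smaller $\tau$, and we are done.

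Suppose that it contains no such promise and does not end with a vote for $R$. Along this play no stake changes sign, and supporters neither make nor receive promises at $S$. Each supporter $i$ therefore obtains at most $x_i(S)$.

There are at most $I-1$ supporters at $x$, and their stakes sum to at least $W(R)-W(S)>I-1$. Hence some supporter $i$ has $d_i>1$. Since $h$ is fresh, she has a turn before the vote. At her first such turn, her payoff at $S$ is still $x_i(S)$, her stake has not fallen, and $j$ is still not a supporter.

Let her then promise $j$ one cent at $R$. This promise is sincere and across the aisle, so it leads to a fresh history with smaller $\tau$. By the induction hypothesis, the reform is adopted. By Lemma~\ref{l:sincere}(i), she obtains more than $x_i(S)$. This is a profitable deviation, a contradiction.

\medskip
(ii) We use the following theorem of \citet{Fl}. Consider a game of perfect information with finitely many players and no chance moves. If payoffs are bounded and lower semicontinuous on the set of plays, for the product of the discrete topologies, then a pure subgame perfect $\eta$-equilibrium exists for every $\eta>0$.

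In the sincere game, every table is feasible and satisfies $x_i(a)\ge\min\{u_i(R),u_i(S)\}$. Only finitely many tables can therefore arise, and payoffs take finitely many values. Pad finite plays with dummy moves. Payoffs are locally constant at these plays and take their lowest value at endless plays, so they are lower semicontinuous. If $\eta$ is smaller than every positive difference between two payoffs of the same member, a pure subgame perfect $\eta$-equilibrium is exact. \qed

\bigskip
\noindent{\bf Proof of Lemma~\ref{l:prize}:} Since $O(x)\neq a^*$, (V2) provides $j(a^*)$. For $a\ne a^*$,
\[
\sum_k\big(M_k(x)-x_k(a)\big)\ \ge\ W(a^*)-W(a)\ >\ I,
\]
so some member satisfies \eqref{e:slack}. Formula \eqref{e:prize} follows from the definition of the promise. When $j(a)=i$, its two indicators cancel.

Let $y_k(a):=x_k(a)+\mathbf 1_{\{k=j(a)\}}$ and $j^*:=j(a^*)$. The table $x^{(i)}$ is obtained from $y$ by subtracting one from every payoff of member $i$. Thus
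\[
\sum_kM_k(x^{(i)})=\sum_kM_k(y)-1,\qquad N_k(x^{(i)})=N_k(y)\quad\text{for all }k.
\]
By \eqref{e:slack}, the entries raised at alternatives other than $a^*$ stay strictly below their owners' claims. Every $k\ne j^*$ therefore has the same $M_k$ and $N_k$ at $y$ as at $x$.

If $x_{j^*}(a^*)<M_{j^*}(x)$, then $M_{j^*}(y)<M_{j^*}(x)+1$, and the promise lowers the sum of claims. Otherwise $a^*$ is one of several best alternatives of $j^*$ at $x$. Then $M_{j^*}(y)=M_{j^*}(x)+1$ and $N_{j^*}(y)=1<N_{j^*}(x)$. In both cases $\tau(x^{(i)})<\tau(x)$. \qed

\bigskip
\noindent{\bf Proof of Proposition~\ref{p:many}:} Define the \emph{rank} of a history as the triple formed by the total remaining allowance, $\tau(x)$, and the number of members yet to move in the current roll call. Order ranks lexicographically. This is a well-order. Every move lowers the rank: a promise that is not a concession lowers the first entry, a concession lowers the second and keeps the first, and a pass lowers only the third. Hence every play is finite.

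\medskip
(i) Fix an enumeration of each member's countably many moves. By recursion on the rank, we define a move and a resulting payoff vector $v$ at each history, such that
\begin{equation}\label{e:floor}
v_k\ge\min_a x_k(a)\qquad\text{for all }k,
\end{equation}
where $x$ is the current table. At the vote, \eqref{e:floor} is immediate.

Suppose that $i$ is to move. None of her moves lowers an entry of another member. By \eqref{e:floor} at the succeeding histories, every move gives her at most
\[
\max_aW(a)-\sum_{k\ne i}\min_ax_k(a).
\]
Her possible payoffs lie in $\bigcup_a(u_i(a)+\mathbb Z)$, so a best admissible move exists. Select the first one in the enumeration. Inequality \eqref{e:floor} holds for the others because their entries do not fall, and for $i$ because she could pass.

No single deviation from these strategies is profitable. Since every play is finite, they form an equilibrium. Finally, adding a constant to each member's payoffs changes neither the vote, by (V1), nor the set of concessions. By induction on the rank, it shifts the continuation payoffs by the same constants and leaves the selected moves unchanged. The equilibrium is therefore Markov perfect.

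\medskip
(ii) Fix a Markov perfect equilibrium. We show by induction on the rank that it selects $a^*$ from every history at which a roll call starts. Let $x$ be the table at such a history. If some member makes a promise during this roll call, a new roll call starts at a lower rank, and we are done. Suppose then that everyone passes and that $b:=O(x)\neq a^*$.

Fix members $j(a)$ as in Lemma~\ref{l:prize}. Each member $i$ is called at table $x$, and could deviate to $x^{(i)}$. This concession uses no allowance and starts a roll call at a lower rank. By the induction hypothesis, $a^*$ is then selected.

The $I$ histories reached in this way have equivalent tables and the same allowances, and member $1$ moves at each of them. By the Markov property, the same sequence of moves follows all of them. Let $r_k$ be the net amount that member $k$ receives at $a^*$ from that sequence, so that $\sum_kr_k=0$. Since the deviation of member $i$ is not profitable, \eqref{e:prize} gives
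\[
x_i(a^*)+\mathbf 1_{\{i=j(a^*)\}}-1+r_i\ \le\ x_i(b).
\]
Summing over $i$ yields $W(a^*)-W(b)\le I-1$, which contradicts \eqref{e:gap}.

\medskip
(iii) Fix any equilibrium and use the same induction. We must again exclude a roll call in which everyone passes at a table $x$ with $O(x)=b$. By \eqref{e:gap}, some member $i$ has $x_i(a^*)>x_i(b)+1$. We may therefore take $j(b)=i$ in Lemma~\ref{l:prize}. If she deviates to $x^{(i)}$, then
\[
x^{(i)}_i(b)=x_i(b),\qquad x^{(i)}_i(a^*)\ge x_i(a^*)-1>x_i(b).
\]
By always passing from then on, she secures at least $x_i(b)$, because the play is finite, her entries cannot fall, and the outcome is $a^*$ or $b$. Her equilibrium payoff after the deviation is thus at least $x_i(b)$.

By the induction hypothesis, that payoff is obtained at $a^*$, so it lies in $u_i(a^*)+\mathbb Z$. It cannot equal $x_i(b)$, which lies in $u_i(b)+\mathbb Z$. The deviation is therefore strictly profitable, a contradiction. \qed

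\end{document}
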